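\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mbox{\boldmath $E$}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}

\begin{document}
\title{On Minimizing Exponential Moments by First--Moment Strategies, Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that a strategy minimizes the exponential moment $\bE e^{\alpha\ell}$ of a loss $\ell$ if it minimizes the expected loss under its own exponential tilt of the source. We show that this condition is solvable for every source only when the class of strategies is essentially convex, and we extend the theorem to arbitrary classes. The lower bound obtained from first--moment problems is attained, up to a gap, by a ranked list of strategies in which later entries carry a surcharge. The worst--case gap depends only on $\alpha$ and the surcharges, and we characterize it. With a surcharge $\gamma$ per rank and no bound on the losses, it is finite if and only if $\alpha\gamma\le1$, and it has a closed form, below $(\alpha\gamma)^2/8$, when $\alpha\gamma\le1/2$. For losses of range $L$ and $m$ free entries, it is zero if and only if $m\ge\alpha L/(1-e^{-\alpha L})$. In problems such as guessing and variable--rate lossy coding, a list is itself a strategy. There, Merhav's conditions become necessary and sufficient up to an additive constant that is independent of the source, the alphabet and the block length.
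\end{abstract}

\section{Introduction}

A designer who chooses a strategy $s$ before seeing a random variable $X\sim P$ incurs a random loss $\ell(X,s)$, such as a code length, a distortion or an estimation error. Most of the available theory concerns the mean of this loss. When large losses matter more than typical ones, the mean is replaced by the exponential moment $\bE\exp\{\alpha\ell(X,s)\}$, $\alpha>0$. This criterion appears in source coding \cite{Campbell65}, in guessing \cite{Arikan96},\cite{AM98} and in risk--sensitive control \cite{AB17}.

The two criteria were connected by Merhav \cite[Theorem 1]{Merhav11}: if $s$ minimizes the mean loss under the distribution $Q(x)\propto P(x)e^{\alpha\ell(x,s)}$, then $s$ minimizes the exponential moment under $P$. He also observed that this condition is necessary when a certain minimax equality holds, as it does for convex problems. Changes of measure have since been used to obtain lower bounds in estimation \cite{Merhav18}, robust bounds in terms of R\'enyi divergences \cite{ACD15}, and variational formulas in control \cite{AB17}.

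Codebooks, quantizers and guessing orders, however, do not form convex sets, and the condition fails in the simplest instances. Let $X$ be a fair bit, let $s\in\{0,1\}$, and let the loss be the Hamming distance. The tilt associated with either strategy favors the other one, so the condition has no solution for any $\alpha>0$. First--moment problems still provide a lower bound, namely the maximum over $Q$ of $\alpha$ times the least mean loss under $Q$, minus the divergence $D(Q\|P)$. The question is what it takes to attain this bound when there is no saddle point.

Our main result answers this for an arbitrary class of strategies. We replace the single strategy by a ranked list, of which the best entry is used, with a surcharge that grows with the rank. The list attains the lower bound up to a gap that involves neither $P$, nor the loss function, nor the class, and this gap is the best possible. On a finite alphabet, with a compact set of losses, all the entries can be taken to be first--moment optimum for one and the same tilted distribution. Merhav's theorem is the case of a list with one entry.

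We then evaluate the gap. It has phase transitions: it is finite for a surcharge of $1/\alpha$ per rank and infinite for any larger slope, and for bounded losses it vanishes at an explicit list size. We also characterize all the surcharge sequences for which it is finite.

For a general class, the passage to lists cannot be avoided. In many problems of information theory, though, several strategies can be combined into one at the cost of describing an index. For these we obtain a result about single strategies: the lower bound is tight, and Merhav's conditions are necessary as well as sufficient, up to an additive constant. We illustrate this with guessing and lossy compression, and we end with a general construction of universal strategies.

Several ingredients are borrowed. Duality for mixed strategies is standard. Sampling a short list from an optimum mixture is a form of random coding, used for zero--sum games in \cite{LY94}. Lists of solutions are studied in robust optimization \cite{BK17},\cite{Kurtz21}, where the list size that matches the convex relaxation is governed by the dimension; ours is dimension--free. Paying for the index of a sample is central to channel simulation \cite{LEG18}, and constant--gap results for that problem and for lossy coding, in terms of a different information measure, were recently given in \cite{FHAL26}. The best of i.i.d.\ variables with a cost per observation is studied in \cite{SC92},\cite{Kosters04}, where its mean is compared with optimal stopping. For a single entry, our gap is Specht's constant \cite{Specht60} in the reverse arithmetic--geometric mean inequality. We are not aware of earlier results on the gap for longer lists, or of a constant bound on the minimax gap of \cite{Merhav11} for nonconvex classes with unbounded losses.

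\section{General Optimality Conditions}

Let $X$ have distribution $P$ on a measurable space $\calX$. Let $\calS$ be any nonempty set of strategies, let $\ell(x,s)$ be real and measurable in $x$, and fix $\alpha>0$. We write $\bE_Q$ for expectation under $Q$, and $\bE$ when the distribution is $P$ or is clear from the context.

A {\it mixture} is a finitely supported distribution $\pi$ on $\calS$. A strategy is identified with the mixture concentrated on it. Define
\begin{equation}
\ell(x,\pi)=\sum_s\pi(s)\ell(x,s),\qquad Z(\pi)=\bE e^{\alpha\ell(X,\pi)},\qquad
\frac{dQ_\pi}{dP}(x)=\frac{e^{\alpha\ell(x,\pi)}}{Z(\pi)},
\end{equation}
the last when $Z(\pi)<\infty$. The average over $\pi$ is taken inside the exponent, so $Z(\pi)$ is only an analytical device. Randomizing the strategy does not achieve it. Let $\lambda(Q)=\inf_s\bE_Q\ell(X,s)$ be the optimum first moment under $Q$, and let
\begin{equation}
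\label{VW}
W=\inf_{s\in\calS}\ln Z(s),\qquad V=\sup_{Q:\,D(Q\|P)<\infty}[\alpha\lambda(Q)-D(Q\|P)].
\end{equation}
These are the min--max and the max--min of \cite[Section 2]{Merhav11}. Wherever $V$ is used, we assume the following.
\begin{itemize}
\item[(A)] The loss is bounded from below, $Z(s)<\infty$ for all $s$, and $\bE e^{\alpha'\ell(X,s)}<\infty$ for at least one $s$ and some $\alpha'>\alpha$.
\end{itemize}
Strategies with $Z(s)=\infty$ may be discarded beforehand, since they do not affect $W$. Under (A), whenever $D(Q\|P)<\infty$, the definition of $Q_\pi$ gives
\begin{equation}
\label{identity}
\ln Z(\pi)=\alpha\bE_Q\ell(X,\pi)-D(Q\|P)+D(Q\|Q_\pi),
\end{equation}
with all terms finite. In particular, $V\le\ln Z(\pi)$ for every $\pi$, and so $V\le W$.

A {\it surcharge sequence} $c$ is a sequence of reals $0=c_0\le c_1\le\cdots$. A {\it list} is a finite sequence $\sigma=(s_0,\ldots,s_k)$ of distinct strategies. Its best entry is chosen once $X$ is known, so we define
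\begin{equation}
Z_c(\sigma)=\bE\exp\Big\{\alpha\min_{0\le j\le k}[\ell(X,s_j)+c_j]\Big\},\qquad W_c=\inf_\sigma\ln Z_c(\sigma).
\end{equation}
Finally, for a surcharge sequence $b$, define the {\it gap}
\begin{equation}
\label{gap}
G(b)=\sup_Y\left[\ln\bE e^M-\bE Y\right],\qquad M=\inf_{j\ge0}(Y_j+b_j),
\end{equation}
where $Y$ ranges over real random variables with finitely many values and $Y_0,Y_1,\ldots$ are independent copies of $Y$. This quantity is evaluated in Section 3.

\begin{theorem}
\label{main}
Let $c$ be a surcharge sequence.
\begin{itemize}
\item[(a)] Let a mixture $\pi$ with $Z(\pi)<\infty$ and a distribution $Q$ be {\rm matched}, in the following sense:
\begin{enumerate}
\item Every strategy in the support of $\pi$ minimizes $\bE_Q\ell(X,s)$ over $\calS$, and the minimum is finite.
\item $Q=Q_\pi$.
\end{enumerate}
Then $\ln Z(\pi)\le W$, and the support of $\pi$ can be arranged in a list $\sigma$ with
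\begin{equation}
\label{ranking}
\ln Z_c(\sigma)\le\ln Z(\pi)+G(\alpha c).
\end{equation}
\item[(b)] Under (A), the supremum in (\ref{VW}) is attained by a unique $Q^*$, we have $V=\inf_\pi\ln Z(\pi)$, and
\begin{equation}
\label{value}
W_c\le V+G(\alpha c).
\end{equation}
Every matched pair has $Q=Q^*$ and $\ln Z(\pi)=V$. A matched pair exists whenever $\calX$ is finite and the set $\calK=\{\ell(\cdot,s):s\in\calS\}$ is compact.
\item[(c)] The gap is the best possible: the supremum of $W_c-V$ over all problems with finite $\calX$ and $\calS$ equals $G(\alpha c)$.
\end{itemize}
\end{theorem}

When $\pi$ is concentrated on one strategy, conditions 1 and 2 are those of \cite[Theorem 1]{Merhav11}, and part (a) contains the conclusion of that theorem. In the binary example of the Introduction, the uniform mixture is matched to $Q=P$.

\vspace{0.2cm}
\noindent{\it Proof.} (a) The first claim follows by Merhav's change of measure. For any mixture $\pi'$, condition 2, Jensen's inequality and condition 1 give
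\begin{equation}
\label{jensen}
\frac{Z(\pi')}{Z(\pi)}=\bE_Qe^{\alpha[\ell(X,\pi')-\ell(X,\pi)]}\ge e^{\alpha[\bE_Q\ell(X,\pi')-\lambda(Q)]}\ge1.
\end{equation}

We prove (\ref{ranking}) for every mixture, matched or not. Draw $S_0,S_1,\ldots$ independently from $\pi$, and let $\Sigma$ list the support of $\pi$ in order of first appearance. The entry of rank $i$ first appears at a time $j\ge i$. Hence, for every $x$, the loss of $\Sigma$ is at most $\inf_j[\ell(x,S_j)+c_j]$. For fixed $x$, the variables $Y_j=\alpha\ell(x,S_j)$ are i.i.d., with finitely many values and mean $\alpha\ell(x,\pi)$. Applying (\ref{gap}) for each $x$ and integrating over $P$, we find that the average of $Z_c(\Sigma)$ is at most $e^{G(\alpha c)}Z(\pi)$. Some realization of $\Sigma$ is no worse than the average.

(b) Since $\calS$ has no topology, we establish the duality directly, by a Cauchy--sequence argument in the spirit of \cite{Csiszar75}. We may assume that $\ell\ge0$. Let $z=\inf_\pi Z(\pi)$, choose $\pi_n$ with $Z(\pi_n)\to z$, and put $f_n=\alpha\ell(\cdot,\pi_n)$. Since $(\pi_n+\pi_k)/2$ is a mixture,
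\[
\bE\big(e^{f_n/2}-e^{f_k/2}\big)^2\le Z(\pi_n)+Z(\pi_k)-2z\longrightarrow0.
\]
Thus $e^{f_n}\to e^f$ in $L^1(P)$ for some $f\ge0$ with $\bE e^f=z$. Passing to a subsequence, the convergence also holds almost surely. Let $dQ^*/dP=e^f/z$.

Fix $s$, and put $g=\alpha\ell(\cdot,s)$. For $0<\epsilon<1$ we have $\bE e^{(1-\epsilon)f_n+\epsilon g}\ge z$. The integrands are dominated by the uniformly integrable sequence $e^{f_n}+e^g$, so the same inequality holds with $f$ in place of $f_n$. The quotient $[e^{f+\epsilon(g-f)}-e^f]/\epsilon$ therefore has a nonnegative mean. It is at most $e^g-e^f$, and it decreases to $e^f(g-f)$ as $\epsilon\downarrow0$. By monotone convergence, $g-f$ is $Q^*$--integrable and
\begin{equation}
\label{first}
\bE_{Q^*}(g-f)\ge0.
\end{equation}
Now let $s$ be the strategy singled out in (A), and let $\theta=\alpha/\alpha'<1$. The inequality $y\le e^y$, with $y=g/\theta-f$, gives
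\[
(1-\theta)f\le(f-g)+\theta e^{g/\theta-f}.
\]
The right--hand side is $Q^*$--integrable, so $D(Q^*\|P)=\bE_{Q^*}f-\ln z$ is finite. As (\ref{first}) holds for all $s$, we have $\alpha\lambda(Q^*)\ge\bE_{Q^*}f$, and hence $\alpha\lambda(Q^*)-D(Q^*\|P)\ge\ln z$. Together with (\ref{identity}), this shows that $V=\ln z$ and that $Q^*$ attains it. Applying (\ref{ranking}) to $\pi_n$ yields (\ref{value}).

If $Q$ is any maximizer, then (\ref{identity}) gives $D(Q\|Q_{\pi_n})\le\ln Z(\pi_n)-V\to0$. Since $Q_{\pi_n}\to Q^*$ in total variation, Pinsker's inequality gives $Q=Q^*$. A matched $\pi$ attains $z$, by (\ref{jensen}), so we may take $\pi_n\equiv\pi$ and obtain $Q_\pi=Q^*$. Finally, if $\calX$ is finite and $\calK$ is compact, then the convex hull of $\calK$ is compact, so $z$ is attained by some $\pi$, and $Q^*=Q_\pi$. The left--hand side of (\ref{first}) has $\pi$--average zero. It therefore vanishes on the support of $\pi$, which is condition 1.

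(c) Fix $Y$ as in (\ref{gap}). Let $X=(X_1,\ldots,X_N)$ consist of independent copies of $Y$, let $\calS=\{1,\ldots,N\}$, and let $\ell(x,s)=x_s/\alpha$. The entries of any list have independent losses, so $W_c\ge\ln\bE e^M$, with $b=\alpha c$. On the other hand, the uniform mixture gives $V\le N\ln\bE e^{Y/N}$, which tends to $\bE Y$ as $N\to\infty$. Taking the supremum over $Y$ completes the proof. $\Box$

\vspace{0.2cm}
It is pointed out in \cite{Merhav11} that convexity guarantees a saddle point. The converse also holds, with convexity understood in the sense of Fan \cite{Fan53}. Thus no nonconvex class can be handled, for all sources, by the original conditions.

\begin{proposition}
Let $\calX$ be finite, let $\calK$ be compact, and fix $\alpha$. Conditions 1 and 2 can be met by a single strategy for every strictly positive $P$ if and only if, for every mixture $\pi$, there is a strategy $s$ with $\ell(\cdot,s)\le\ell(\cdot,\pi)$.
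\end{proposition}

\noindent{\it Proof.} Suppose that such an $s$ always exists, and apply this to a matched $\pi$. Since $Z(s)\ge Z(\pi)$ and $P>0$, we get $\ell(\cdot,s)=\ell(\cdot,\pi)$, so $s$ is matched as well.

Conversely, let $u$ belong to the convex hull of $\calK$ and let $\beta>0$. Let $f=\ell(\cdot,\pi)$ minimize $\sum_xe^{\beta[f(x)-u(x)]}$ over this hull. The minimum is at most $|\calX|$, so $f\le u+\beta^{-1}\ln|\calX|$. By the first--order condition, $f$ has the least mean in the hull under $Q\propto e^{\beta(f-u)}$. Hence $(\pi,Q)$ is matched for the source $P\propto Qe^{-\alpha f}$. By hypothesis, a single strategy $s$ is also matched for this source. Both minimize $Z$ over mixtures, by (\ref{jensen}), and $Z$ is strictly convex in the loss vector. Thus $f=\ell(\cdot,s)\in\calK$. Now let $\beta\to\infty$ and use compactness. $\Box$

\section{The Gap and Its Phase Transitions}

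Theorem \ref{main} reduces every problem to the scalar extremal problem (\ref{gap}). To describe its solution, let
\begin{equation}
\Gamma_m(t)=\max_{0\le p\le1}\left\{\ln[1+p^m(e^t-1)]-pt\right\},\qquad \varphi(t)=t-1-\ln t.
\end{equation}
Given a surcharge sequence $b$ and $k\ge1$, let $\hat b_0,\ldots,\hat b_k$ be the least concave majorant of $b_0,\ldots,b_k$, and let $t_{k,j}=\max\{1,\hat b_j-\hat b_{j-1}\}$ for $1\le j\le k$. Define
\begin{equation}
\Phi(b)=\sup_{k\ge1}\sum_{j=1}^k\varphi(t_{k,j}),\qquad \tau(b)=\max\Big\{1,\ \sup_{j\ge1}\frac{b_j}{j}\Big\}.
\end{equation}

\begin{theorem}
\label{values}
\begin{itemize}
\item[(a)] For every surcharge sequence,
\begin{equation}
\label{twosided}
\Phi(b)\le G(b)\le\Phi(b)+1+\ln\tau(b).
\end{equation}
In particular, $G(b)$ is finite if and only if $\Phi(b)$ is finite.
\item[(b)] Let $b_j=aj$ with $a>0$. Then $G(b)=\infty$ if $a>1$, and $G(b)\le1$ if $a\le1$. If $a\le1/2$, then
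\begin{equation}
\label{linear}
G(b)=\Gamma_1(a)=\ln\frac{e^a-1}{a}+\frac{a}{e^a-1}-1\le\frac{a^2}{8}.
\end{equation}
\item[(c)] Let $b_j=0$ for $j<m$ and $b_j=t>0$ for $j\ge m$, where $m\ge1$. Then $G(b)=\Gamma_m(t)$, and this is zero if and only if $m\ge t/(1-e^{-t})$.
\end{itemize}
\end{theorem}

\noindent{\it Proof.} (a) For the lower bound, fix $k$ and write $t_j=t_{k,j}$, a non--increasing sequence. Let $J\in\{0,\ldots,k\}$ satisfy $\Pr\{J\ge j\}=1-1/t_j$ for $1\le j\le k$, and let $Y=-b_J$. The variable $J$ is supported on the endpoints and the corners of the majorant, where $\hat b_j=b_j$. Hence
\[
-\bE Y=\sum_{j=1}^k(\hat b_j-\hat b_{j-1})\Big(1-\frac1{t_j}\Big)=\sum_{j=1}^k(t_j-1).
\]
Also, $\Pr\{M\ge0\}\ge\prod_{j\ge0}\Pr\{J\le j\}=\prod_{j=1}^k1/t_j$. Therefore $\ln\bE e^M-\bE Y\ge\sum_j\varphi(t_j)$.

For the upper bound, fix $Y$. Let $F$ be its distribution function and let $\rho=\max Y-\min Y$. Replacing $b_j$ by $\min\{b_j,\rho\}$ does not change $M$, because $Y_j+\rho\ge Y_0$. Choose $k$ so large that $\min\{b_j,\rho\}\le b_k+1$ for all $j$. Put $t_j=t_{k,j}$ for $j\le k$, $t_j=1$ for $j>k$, and $B_j=t_1+\cdots+t_j$. Then $B_j\ge\min\{b_j,\rho\}$ for all $j\ge1$, so
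\[
\Pr\{M>v\}\le\Pr\{Y>v\}\prod_{j\ge1}[1-F(v-B_j)].
\]
The inequality $\ln y\le ty-1-\ln t$ and the monotonicity of $F$ give
\[
\ln[1-F(v-B_j)]\le\varphi(t_{j+1})-t_{j+1}F(v-B_j)\le\varphi(t_{j+1})-\int_{v-B_{j+1}}^{v-B_j}F(u)\,du.
\]
Summed over $j\ge1$, these integrals add up to
\[
\int_{-\infty}^{v-t_1}F(u)\,du\ge\bE(v-Y)_+-t_1=v-\bE Y+\bE(Y-v)_+-t_1.
\]
Consequently,
\[
e^v\Pr\{M>v\}\le\exp\Big\{\bE Y+t_1+\sum_{j\ge2}\varphi(t_j)\Big\}\cdot\Pr\{Y>v\}\,e^{-\bE(Y-v)_+}.
\]
Integrate over the real line. The left--hand side gives $\bE e^M$. The function $\Pr\{Y>v\}e^{-\bE(Y-v)_+}$ is almost everywhere the derivative of $e^{-\bE(Y-v)_+}$, so its integral is $1$. Since $t_1=\varphi(t_1)+1+\ln t_1$ and $t_1\le\tau(b)$, we obtain (\ref{twosided}). The last claim follows because $\tau(b)=\sup_kt_{k,1}$, so that $\tau(b)$ is finite whenever $\Phi(b)$ is.

(b) The first two claims follow from (a). Let $a\le1/2$, $h=e^a-1$ and $C=(h/a)e^{a/h-1}$. From $y\le e^{y-1}$ we have, for $w>0$ and real $u,n$,
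\begin{equation}
\label{tangent}
u+wn\le\frac wa\exp\Big\{an+\frac{au}{w}-1\Big\}.
\end{equation}
In particular, $1+hn\le Ce^{an}$, with equality at $n=1/a-1/h\in(0,1)$. Thus $\ln C=\Gamma_1(a)$, which is at most $a^2/8$ by Hoeffding's lemma \cite{Hoeffding63}. If $Y\in\{0,a\}$, then $M=Y_0$, so $G(b)\ge\Gamma_1(a)$. It remains to prove that
\begin{equation}
\label{goal}
\bE e^M\le Ce^{\bE Y}.
\end{equation}

Suppose first that $Y$ takes values in $\{0,a,2a,\ldots\}$. Let $p_k=\Pr\{Y>ka\}$, a non--increasing sequence that is eventually zero. Then $\Pr\{M>ka\}=p_0\cdots p_k$. Define
\[
A_k=1+h\sum_{i\ge k}e^{a(i-k)}p_k\cdots p_i,\qquad n_k=\sum_{i\ge k}p_i.
\]
Then $\bE e^M=A_0$, $\bE Y=an_0$, and
\begin{equation}
\label{recursion}
A_k=1+hp_k+e^ap_k(A_{k+1}-1)=1-p_k+e^ap_kA_{k+1}.
\end{equation}
We show that $A_k\le Ce^{an_k}$ for all $k\ge0$, working downward. Let $r$ be the least index with $p_r\le e^{-a}$.

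For $k\ge r$, backward induction in (\ref{recursion}) gives $A_k\le1+hn_k\le Ce^{an_k}$.

For $k=r-1$, write $p=p_{r-1}\in(e^{-a},1]$. Then $A_{r-1}\le1+hp+e^ahp\,n_r$, and (\ref{tangent}) gives
\[
\ln A_{r-1}-an_{r-1}\le\psi(p),\qquad\psi(p)=\ln\frac{e^ahp}{a}+\frac{a(1+hp)}{e^ahp}-1-ap.
\]
Substitution shows that $\psi(e^{-a})=\psi(1)=\ln C$. Moreover, $p^2\psi'(p)=p-ap^2-a/(e^ah)$ is increasing on $[0,1]$, because $a\le1/2$. So $\psi'$ can change sign only from negative to positive, and $\psi\le\ln C$ on $[e^{-a},1]$.

For $k\le r-2$, we have $A_{k+1}\ge1+hp_{k+1}\ge2-e^{-a}$. Hence
\[
(1-a)e^aA_{k+1}\ge(1-a)(2e^a-1)\ge(1-a)(1+2a)\ge1.
\]
Multiplying the term $1-p_k$ in (\ref{recursion}) by the leftmost expression, we get
\[
A_k\le e^aA_{k+1}[1-a(1-p_k)]\le e^{ap_k}A_{k+1},
\]
which continues the induction. This proves (\ref{goal}) for $Y$ on the lattice and, by translation, on any shift of it.

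A general $Y$ is handled by dithering. For $0\le\theta<a$, let $y^\theta=a\lfloor(y+\theta)/a\rfloor-\theta$. This map is non--decreasing and commutes with adding $a$, so $M^\theta=\inf_j(Y_j^\theta+aj)$. The lattice case and Jensen's inequality give
\[
\bE e^{M^\theta}\le Ce^{\bE Y}e^{\bE(Y^\theta-Y)}\le Ce^{\bE Y}\,\bE e^{Y^\theta-Y}.
\]
If $\theta$ is uniform on $[0,a)$, then so is $y-y^\theta$, for every $y$. Averaging over $\theta$ therefore produces the two sides of (\ref{goal}), each multiplied by $(1-e^{-a})/a$.

(c) Let $y_*=\min Y$. Almost surely, $M=\min\{Y_0,\ldots,Y_{m-1},y_*+t\}$. Truncating $Y$ at $y_*+t$ preserves $M$ and does not increase $\bE Y$. We may thus assume that $Y\le y_*+t$, in which case
\[
\bE e^M=e^{y_*}+\int_{y_*}^\infty e^v\,[\Pr\{Y>v\}]^m\,dv.
\]
This is convex in the law of $Y$. The laws on a given finite set with a given mean form a polytope whose vertices have at most two atoms. So it suffices to consider two atoms at a distance $u\le t$. If the upper atom has probability $p$, then $\ln\bE e^M-\bE Y=\ln[1+p^m(e^u-1)]-pu$. Hence $G(b)=\max_{0\le u\le t}\Gamma_m(u)$. The function $\Gamma_m$ is nonnegative, convex (as a maximum of convex functions) and zero at the origin. It is therefore non--decreasing, and $G(b)=\Gamma_m(t)$.

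Finally, $\Gamma_m(t)=0$ if and only if $\chi(p)=\ln(e^{pt}-1)-m\ln p$ attains its minimum over $(0,1]$ at $p=1$. Since $p\chi'(p)=pt/(1-e^{-pt})-m$ is increasing in $p$, this happens if and only if $\chi'(1)\le0$. $\Box$

\vspace{0.2cm}
Part (a) locates the transition more finely than part (b): for $b_j=j+j^\theta$ with $0<\theta<1$, the gap is finite exactly when $\theta<1/2$. We do not have a closed form for the linear case with $1/2<a\le1$.

Part (c) concerns lists without surcharges. Suppose that $|\ell(x,s)-\ell(x,s')|\le L$ for all $x,s,s'$. An entry with surcharge $L$ is then never needed, and Theorems \ref{main} and \ref{values} give
\begin{equation}
\label{bestofm}
\inf_{s_1,\ldots,s_m}\ln\bE\exp\Big\{\alpha\min_{1\le j\le m}\ell(X,s_j)\Big\}\le V+\Gamma_m(\alpha L).
\end{equation}
This is sharp already for losses in $\{0,L\}$, by the construction in Theorem \ref{main}(c). Two strategies remove the gap whenever $\alpha L\le1.59$, and $\lceil\alpha L\rceil+1$ strategies always do. With one strategy, $W-V$ can approach $\Gamma_1(\alpha L)$, which grows linearly in $L$. This is why lists are indispensable for a general class.

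\section{Necessity and Sufficiency up to a Constant}

We now return to single strategies. Say that $\calS$ is {\it closed under selection}, with overhead $\kappa\ge0$, if for all $s_0,\ldots,s_k\in\calS$ and all positive weights with $\sum_jw_j\le1$, some $s\in\calS$ satisfies
\begin{equation}
\label{selection}
\ell(x,s)\le\kappa+\min_j\Big[\ell(x,s_j)+\ln\frac1{w_j}\Big]\qquad\mbox{for all }x.
\end{equation}
The term $\ln(1/w_j)$ is the cost of announcing the index $j$. To measure how far a strategy is from satisfying Merhav's conditions, define
\begin{equation}
\Delta(s)=\alpha\left[\bE_{Q^*}\ell(X,s)-\lambda(Q^*)\right]+D(Q^*\|Q_s).
\end{equation}
Both terms are nonnegative. The first vanishes exactly when $(s,Q^*)$ satisfies condition 1, and the second exactly when it satisfies condition 2.

\begin{theorem}
\label{constant}
Assume (A), and let $\calS$ be closed under selection with overhead $\kappa$. Put $\delta=\alpha[\kappa+\ln(1+2\alpha)]+\frac1{32}$. Then
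\begin{equation}
\label{constgap}
V\le W\le V+\delta,
\end{equation}
and every strategy satisfies
\begin{equation}
\label{necsuf}
\Delta(s)-\delta\le\ln Z(s)-W\le\Delta(s).
\end{equation}
\end{theorem}

In particular, every optimum strategy satisfies both conditions to within $\delta$, however large the alphabet and the losses may be.

\vspace{0.2cm}
\noindent{\it Proof.} For $\gamma>0$, the weights $w_j=(1-e^{-\gamma})e^{-\gamma j}$, $j\ge0$, sum to one and satisfy
\begin{equation}
\label{geometric}
\ln(1/w_j)\le\gamma j+\ln(1+1/\gamma).
\end{equation}
Take $\gamma=1/(2\alpha)$ and $c_j=\gamma j$. Applying (\ref{selection}) to an arbitrary list gives $W\le W_c+\alpha[\kappa+\ln(1+2\alpha)]$. By (\ref{value}) and (\ref{linear}), $W_c\le V+1/32$. This proves (\ref{constgap}). By (\ref{identity}) with $Q=Q^*$, we have $\ln Z(s)-V=\Delta(s)$, and (\ref{necsuf}) follows. $\Box$

\vspace{0.2cm}
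For large $\alpha$, the leading term $\alpha\ln\alpha$ of $\delta$ cannot be improved. Start from the problem in the proof of Theorem \ref{main}(c), and admit as strategies all nonzero vectors $w\ge0$ with $\sum_iw_i\le1$, with loss $\min_i[x_i/\alpha+\ln(1/w_i)]$. This class is closed under selection with $\kappa=0$, and the enlargement does not increase $V$. The $(j+1)$--st largest weight is at most $1/(j+1)$, so the supremum of $W-V$ over these problems is at least $G(b)$ with $b_j=\alpha\ln(j+1)$. This sequence is concave, and its $j$--th increment lies between $\alpha/(j+1)$ and $\alpha/j$. For $\alpha\ge2$, taking $k=\lfloor\alpha\rfloor-1$ in Theorem \ref{values}(a) gives
\[
G(b)\ge\alpha\ln(k+1)-k-\ln\frac{\alpha^k}{k!}\ge\alpha\ln\lfloor\alpha\rfloor-2\alpha.
\]

\section{Some Examples}

None of the bounds in this section requires the source to be memoryless, stationary or ergodic. In each case, $V$ is built from the optimum first--moment performance and is not a single--letter formula. The results thus complement the bounds in terms of R\'enyi entropies in \cite{Arikan96},\cite{Campbell65},\cite{SM18}.

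\subsection{Example 1: Guessing Subject to Distortion}

Let the source and reproduction alphabets be finite, and give each $x$ a nonempty set of acceptable reproductions, for instance a distortion ball. A strategy is an ordering of the reproductions, $N(x,s)$ is the position of the first acceptable one, and $\ell=\ln N$.

Strategies can be interleaved, as in Levin's universal search \cite{Levin73}. Give the $i$--th guess of $s_j$ the priority $i/w_j$, and submit all guesses in increasing order of priority, skipping repetitions. At most $\sum_juw_j\le u$ guesses have priority at most $u$. Hence $N(x,s)\le\min_jN(x,s_j)/w_j$, which is (\ref{selection}) with $\kappa=0$. By Theorem \ref{constant},
\begin{equation}
e^V\le\min_s\bE N(X,s)^\alpha\le e^{1/32}(1+2\alpha)^\alpha e^V,
\end{equation}
where $V=\max_Q[\alpha\min_s\bE_Q\ln N(X,s)-D(Q\|P)]$. For memoryless sources, a formula of this type was obtained on the exponential scale in \cite{AM98}. Here the two sides differ by a factor that depends on $\alpha$ alone.

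The original conditions are unsolvable even for exact guessing of a uniform variable on $k\ge2$ letters, since $Q_s$ favors the letters that $s$ guesses last. In that case, $Q^*=P$ by symmetry and uniqueness. Thus $V=(\alpha/k)\ln k!$, and $W-V\to\alpha-\ln(1+\alpha)>0$ as $k\to\infty$. So a constant gap is really present.

\subsection{Example 2: Variable--Rate Lossy Compression}

Let a strategy be a quantizer followed by a binary prefix code, with finite $Z(s)$. Let the loss be the code length in nats, plus any nonnegative multiple of the distortion. A maximum--distortion constraint may be imposed as well. Given several codes, the encoder can choose the best one and announce it with a prefix--free header of $\lceil\log_2(1/w_j)\rceil$ bits. So (\ref{selection}) holds with $\kappa=\ln2$, and under (A),
\begin{equation}
0\le W-V\le\alpha\ln(2+4\alpha)+\frac1{32}.
\end{equation}
For blocks of length $n$, the first--moment formula therefore gives the optimum exponent $W/n$ with an error of $O(1/n)$, uniformly over sources and distortion measures.

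\subsection{Example 3: Fixed--Rate Lossy Compression}

Let a strategy be a codebook of at most $K$ words of length $n$, and let the loss be the distortion to the nearest word, with values in $[0,nd_{\max}]$. Write $W(K)$ and $V(K)$ for the quantities in (\ref{VW}). Using the best of $m$ codebooks amounts to using their union. Hence (\ref{bestofm}), with $m=\lceil\alpha nd_{\max}\rceil+1$, gives
\begin{equation}
W(mK)\le V(K)\le W(K).
\end{equation}
For every source and every block length, the lower bound is thus achieved with an extra rate of at most $n^{-1}\ln(\alpha nd_{\max}+2)$ nats per symbol.

\section{Universal Strategies}

In \cite[Section 4]{Merhav11}, universal strategies are obtained under two hypotheses on type classes, to be verified in each application. One is that a single strategy performs well on all type classes at once, and the other is a matching converse. Ranked lists supply such a strategy whenever the class is symmetric and closed under selection. The use of random permutations below follows Ahlswede's covering lemma \cite{Ahlswede80}.

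Let $\calX=\calA^n$ with $\calA$ finite, and let $U_T$ be the uniform distribution on a type class $T$. Call $\calS$ {\it symmetric} if permuting the coordinates of $x$ in any loss function $\ell(\cdot,s)$ yields the loss function of another member of $\calS$.

\begin{theorem}
Let $\ell$ be bounded from below, and let $\calS$ be symmetric and closed under selection with overhead $\kappa$. Put $\epsilon_n=\kappa+|\calA|\ln(n+1)+\ln|\calA|+1$. There is a strategy $s^*$ such that
\begin{equation}
\label{pointwise}
\ell(x,s^*)\le\lambda(U_T)+\epsilon_n\qquad\mbox{for every type class $T$ and every $x\in T$.}
\end{equation}
Consequently, $\ln Z(s^*)\le W+\alpha\epsilon_n$ for all exchangeable $P$ and all $\alpha>0$ simultaneously.
\end{theorem}

\noindent{\it Proof.} For $b_j=\gamma j$, the variable $M$ in (\ref{gap}) satisfies
\begin{equation}
\label{tail}
\Pr\{M>v\}\le\exp\Big\{-\sum_{j\ge0}F(v-\gamma j)\Big\}\le\exp\Big\{-\frac1\gamma\int_{-\infty}^vF(u)\,du\Big\}\le e^{-(v-\bE Y)/\gamma}.
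\end{equation}
Fix $T$, and choose $s_T$ with $\bE_{U_T}\ell(X,s_T)\le\lambda(U_T)+1/2$. Obtain $S_0,S_1,\ldots$ from $s_T$ by independent, uniformly random permutations. For each $x\in T$, the losses $\ell(x,S_j)$ are i.i.d.\ with mean at most $\lambda(U_T)+1/2$. By (\ref{tail}) with $\gamma=1/n$,
\[
\Pr\Big\{\inf_j[\ell(x,S_j)+j/n]>\lambda(U_T)+\ln|\calA|+1\Big\}\le e^{-n/2}|\calA|^{-n}<\frac1{|T|}.
\]
By the union bound, some realization avoids this event for all $x\in T$. Keeping only first appearances makes it a finite list.

There are at most $(n+1)^{|\calA|-1}$ type classes. Apply (\ref{selection}) to all the lists together, giving rank $j$ of each list the weight $(n+1)^{1-|\calA|}(1-e^{-1/n})e^{-j/n}$. In view of (\ref{geometric}), this yields (\ref{pointwise}). Finally, an exchangeable $P$ is uniform on each type class. By Jensen's inequality, every $s$ satisfies
\[
Z(s)\ge\sum_TP(T)e^{\alpha\lambda(U_T)}\ge e^{-\alpha\epsilon_n}Z(s^*).\qquad\Box
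\]

\end{document}
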